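\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}
\title{Velocity of Information Spreading under FCFS Flooding in Saturated CSMA Based Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one source whose updates are flooded over a wireless network, where each node rebroadcasts every update from a first-come-first-served queue. Contention is saturated and independent from slot to slot. Queues and collisions are treated without any decoupling approximation. We first show that on every graph the broadcast age of information (BAoI) obeys a triangle inequality, up to a small change of frame length and an additive cost per segment that depends neither on the graph nor on the distances. For a supercritical Poisson network with sufficiently long frames, we deduce that BAoI divided by distance converges almost surely, for all but countably many frame lengths. The resulting velocity of information spreading is deterministic and is the same for all steady sources of a given rate, including periodic and Poisson ones. We then identify this velocity in the dense limit with a fixed density of contenders. At every load $1/\theta<1$, it equals the speed of a single message in an empty network in which only a fraction $1-\alpha$ of the nodes relay, where $\alpha\in(0,1)$ solves $\alpha=e^{-\theta(1-\alpha)}$.
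\end{abstract}

\section{Introduction}
Vehicular and sensor networks must keep distant nodes informed about a changing status. The age of information \cite{KYG} measures how well they do so. For networks using carrier-sense multiple access (CSMA), Wang and Dong \cite{WD} introduced the \textit{broadcast age of information} (BAoI), which is the age of the newest update that a node has broadcast. They computed it for one hop from a decoupled queue. They then argued that it adds up over hops, and proposed its inverse as a \textit{velocity of information spreading} that characterizes the network. This raises the following question.
\begin{itemize}
\item When a stream of updates is flooded through interacting queues, does such a velocity exist, and what is it?
\end{itemize}

The question lies between two well studied problems. A \emph{single} message takes the best of many routes, which leads to first-passage percolation. Its speed in Poisson networks was studied in \cite{BBM,GH,IV}, and the age in gossip networks that keep only the freshest update reduces to the same theory \cite{MM}. A \emph{stream} on a fixed route is held up by its own earlier packets, which leads to last-passage percolation \cite{GW,BBoM}. Flooding a stream involves both effects, so its delays satisfy a recursion with both minima and maxima, and the usual subadditivity is not available. Recursions of this kind describe percolation games. The limit theorem of \cite{GZ} for such games assumes an orientation, which flooding lacks. For broadcast streams, \cite{Sinha,GS} study throughput, stability and age in finite networks, and \cite{RM} studies the age of a one-hop broadcast among Poisson nodes. To our knowledge, the existence of a velocity for queued flooding has not been proved before.

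In this paper, we answer the question for one tagged source, first-come-first-served (FCFS) queues, and saturated contention without memory between slots. Theorem~\ref{th:add} gives an approximate triangle inequality for BAoI on every graph. It rests on a tail bound for the backlog that does not depend on the size of the network. Theorem~\ref{th:vel} shows that the velocity exists in supercritical Poisson networks with long enough frames, apart from countably many frame lengths. Theorem~\ref{th:dense} identifies the velocity in the dense limit at every load below one. The limit is a positive constant, whereas the inverse of the one-hop BAoI tends to zero. It is governed by the $D/M/1$ queue even when the source is Poisson.

Section~\ref{sec:model} describes the model. Section~\ref{sec:tx} studies which nodes can relay and how fast they carry a single message. Section~\ref{sec:baoi} states the main results, Section~\ref{sec:num} evaluates them, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

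\section{System Model}\label{sec:model}
The nodes form a Poisson point process of density $\rho$ in the plane. The transmit range is the unit of length, and we write $u\sim u'$ for distinct nodes at distance at most $1$. The percolation threshold of this graph is $\rho_{\rm c}$. We write $\D(z,R)$ for the closed disk with center $z$ and radius $R$, and $\ee=(1,0)$.

Slot $t\in\Z$ is the interval $(t-1,t]$. In each slot, each node contends with probability $p\in(0,1)$ and draws a back-off timer uniformly from $\{1,\dots,w\}$. All draws are independent. A contender \emph{succeeds} if its timer is strictly smaller than those of all other contenders within distance $\beta\ge1$. It is then heard by all its neighbors. The case $w=\beta=1$ is the equivalent transmission model of \cite{WD}, with actual collisions in place of an averaged collision probability. The choice $\beta=2$ excludes hidden terminals. A node with nothing to relay still contends, for instance to send a local reading, so contention is saturated as in \cite{Bianchi}.

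Let $Z_t$ be the set of nodes that succeed in slot $t$. Given the nodes, the sets $Z_t$ are i.i.d. By a \emph{general network} we mean any countable, locally finite graph with any i.i.d.\ sequence of node sets $Z_t$. Arbitrary dependence within a slot is allowed.

A source node $x$ generates updates at times $0<g_1<g_2<\cdots$. Put $g_0=0$, and let $A(t)$ count the updates generated in $(0,t]$. Every node queues the first copy of each update and broadcasts the head of its queue whenever it succeeds. The number $h_t(u)$ of updates that $u$ has broadcast by time $t$ satisfies $h_0\equiv0$ and
\begin{equation}\label{eq:rec}
h_t(u)=\max\Big\{h_{t-1}(u),\ \min\big\{h_{t-1}(u)+\mathbf 1_{\{u\in Z_t\}},\ \max_{u'\sim u}h_{t-1}(u')\big\}\Big\}.
\end{equation}
For $u=x$, the innermost maximum also includes the input $A(t-1)$.

The source is \emph{framed}, with frame length $T$, if $g_n\in((n-1)T,nT]$ for all $n$, as in \cite{WD}. Here $T$ need not be an integer. More generally, the source is \emph{steady} with period $T$ if, for every $\varepsilon>0$, the time averages of
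\[
U_\varepsilon(t)=\sup_{0\le s\le t}\big(|A(t)-A(s)-(t-s)/T|-\varepsilon(t-s)\big)
\]
have an almost surely finite upper limit $\bar U_\varepsilon$. Framed sources have $U_0\le2$. Poisson and Bernoulli sources are steady too, since $U_\varepsilon$ is then dominated by a stationary sequence with exponential tails.

\begin{definition}
The BAoI of node $y$ at time $t$ is $\Delta_t=t-g_{h_t(y)}$. The average BAoI $\bar\Delta_T(x,y)$ is the upper limit of $n^{-1}\sum_{t=1}^n\Delta_t$. All results below hold equally for the lower limit.
\end{definition}

\section{Transmission Efficiency of the Network}\label{sec:tx}
\subsection{Stable Nodes}
The \emph{service rate} of node $u$ is $\mu_u=\Pr\{u\in Z_t\}$, given the nodes. If $N_u$ other nodes lie within distance $\beta$ of $u$, then this rate and its mean are
\[
\mu_u=\frac pw\sum_{j=1}^w\Big(1-\frac{pj}w\Big)^{N_u},\qquad \mu=\frac pw\sum_{j=1}^we^{-\pi\beta^2\rho pj/w}.
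\]
Since $N_u$ is unbounded, some nodes are overloaded at every frame length. Call $u$ \emph{$T_0$-stable} if $\mu_u\ge1/T_0$.

\begin{definition}\label{def:adm}
$T_0$ is \emph{admissible} if, for some $a\ge\beta$, the following event has probability at least $1-\varepsilon_0$: the edges between $T_0$-stable nodes of $(-3a/2,3a/2)^2$, drawn as segments, contain a closed curve surrounding $[-a/2,a/2]^2$. Here $\varepsilon_0$ is a small absolute constant, fixed in Appendix~\ref{ap:perc}.
\end{definition}

\begin{proposition}\label{pr:perc}
If $\rho>\rho_{\rm c}$, every sufficiently large $T_0$ is admissible. If $T_0$ is admissible, the $T_0$-stable nodes almost surely have a unique infinite component $\cC$. Let $d$ be the hop distance in $\cC$, let $z^*$ be the node of $\cC$ nearest to the point $z$, and let $\xi(z)=1+\max\{d(z_1^*,z_2^*):z_1,z_2\in\D(z,2)\}$. Then
\[
\Pr\{|z^*-z|>R\}\le Ce^{-cR/a},\qquad \E[\xi(z)^j]\le C_j(T_0a^2)^j\quad(j\ge1),
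\]
where $c,C,C_j>0$ do not depend on the network parameters.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:perc}.\end{IEEEproof}

\subsection{Relaying in a Dense Network}
In the \emph{dense regime}, $w$ and $\beta$ are fixed, $\rho\to\infty$, and $\rho p\to\gamma\in(0,\infty)$. Then $\rho\mu$ tends to a constant $\kappa>0$.

The following \emph{relay model}, with parameter $q\in(0,1]$, has no queues. In each slot, the contenders form a fresh Poisson process of density $\gamma$, and successes are decided by timers as above. Each success is independently declared \emph{ready} with probability $q$. A \emph{chain} is a nonempty sequence of ready successes in strictly increasing slots, with consecutive points at distance at most $1$. The \emph{gate} at $z$ is $G(z)=\D(z,1/2)$. Let $\tau(z)$ be the least $t$ such that slots $1,\dots,t$ contain a chain from $G(0)$ to $G(z)$.

\begin{proposition}\label{pr:relay}
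There is a continuous nondecreasing function $V:(0,1]\to(0,1]$, depending on $(\gamma,w,\beta)$, with the following properties.
\begin{enumerate}
\item[(a)] $\tau(z)/|z|\to1/V(q)$ in probability as $|z|\to\infty$.
\item[(b)] Fix $0<\delta<1/10$. The probability that $\lfloor(1-5\delta)L/V(q)\rfloor$ consecutive slots contain a chain from outside $\D(0,(1-\delta)L)$ to $\D(0,\delta L)$ tends to $0$ as $L\to\infty$.
\item[(c)] $qV(1)\le V(q)\le e\pi\kappa q$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:relay}.\end{IEEEproof}

We next connect this model to the network. A quantity is \emph{negligible} if it is $o(\rho^{-n})$ for every $n$. Divide the plane into square \emph{cells} of side $\rho^{-1/10}$. A set is \emph{regular} if every cell within distance $\beta+1$ of it holds $\rho^{4/5}\pm\rho^{7/10}$ nodes. By the Chernoff bound, a disk of radius polynomial in $\rho$ is irregular with negligible probability. In the cells that meet a regular set, $\mu_u=(1+o(1))\mu$ uniformly.

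For a Poisson process $N(\cdot)$ of rate $\theta>1$ and $1\le k\le\infty$, put
\[
q_k(\theta)=\Pr\{N(i)\ge i\text{ for all integers }1\le i\le k\}.
\]
The event for $k=\infty$ is the survival of a branching process with Poisson$(\theta)$ offspring, explored one individual at a time. Hence
\begin{equation}\label{eq:alpha}
q_k(\theta)\downarrow q_\infty(\theta)=1-\alpha,\qquad\text{where }\alpha\in(0,1)\text{ solves }\alpha=e^{-\theta(1-\alpha)}.
\end{equation}

\begin{proposition}\label{pr:ready}
In the dense regime, fix $1\le k\le\infty$ and let $\mu T_1\to\theta_1>1$. Let $I_1\subset I_2\subset\cdots$ be intervals of slots ending at the same slot $t_0$, with $\big||I_i|-iT_1\big|\le\rho^{2/3}$. Call a node \emph{ready} if it has at least $i$ successes in $I_i$ for all integers $1\le i\le k$, and put $q=q_k(\theta_1)$. Condition on node positions for which a disk $D$ of polynomial radius is regular. Outside a negligible event determined by the slots up to $t_0$, the following statements hold uniformly.
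\begin{enumerate}
\item[(a)] Each cell meeting $D$ has $(q+o(1))\rho^{4/5}$ ready nodes.
\item[(b)] Fix $W$ and bounded sets $S,S'\subset S''$ with boundaries of zero area, and translate them together into $D$. Given the past, the probability that the successes of ready nodes in $(t_0,t_0+W]$ contain a chain within $S''$ from $S$ to $S'$ converges to its value in the relay model with parameter $q$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:ready}.\end{IEEEproof}

\section{BAoI of the Network}\label{sec:baoi}
\subsection{Queueing Model}
This subsection concerns a general network. For the Poisson network, all its probabilities and expectations are conditional on the nodes.

Recursion \eqref{eq:rec} also makes sense for real states and inputs. One step is nondecreasing in the state and the input, and commutes with adding a constant to both. These properties are familiar from \cite{BF}. In addition, one step raises each coordinate by an amount in $[0,1]$.

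Run \eqref{eq:rec} from $h_{t-K}\equiv\lambda(t-K)$ with input $A(s)=\lambda s$, and put $B^K_\lambda(x,y;t)=\lambda t-h_t(y)$. Since $h_s\le\lambda s$ throughout, $B^K_\lambda$ is nonnegative and nondecreasing in $K$. Its limit $B_\lambda(x,y;t)\in[0,\infty]$ is the \emph{backlog}. It is stationary in $t$, and we omit $t$ when only its law matters. Its median is
\[
m_\lambda(x,y)=\inf\big\{b:\Pr\{B_\lambda(x,y)\le b\}\ge1/2\big\}\in[0,\infty].
\]
For any solution of \eqref{eq:rec} and any real $c$, monotonicity gives
\begin{equation}\label{eq:comp}
h_{t-K}\ge c-\lambda K\ \text{ and }\ A(s)\ge c-\lambda(t-s)\text{ on }[t-K,t]\quad\Longrightarrow\quad h_t(y)\ge c-B^K_\lambda(x,y;t).
\end{equation}
The same holds with all inequalities reversed. In particular, $B_\lambda$ is nondecreasing in $\lambda$.

Consider a steady source with $\lambda=1/T$, and let $Q_t=A(t)-h_t(y)=A(t)-A(t-\Delta_t)$. The definition of $U_\varepsilon$ and \eqref{eq:comp} give, for $0<\varepsilon<\lambda$,
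\[
|Q_t-\lambda\Delta_t|\le\varepsilon\Delta_t+U_\varepsilon(t),\qquad B^t_{\lambda-\varepsilon}(x,y;t)-U_\varepsilon(t)\le Q_t\le B_{\lambda+\varepsilon}(x,y;t)+U_\varepsilon(t).
\]
By the ergodic theorem and monotone convergence in $K$, almost surely
\begin{equation}\label{eq:age}
\frac{\E B_{\lambda-\varepsilon}(x,y)-2\bar U_\varepsilon}{\lambda+\varepsilon}\le\bar\Delta_T(x,y)\le\frac{\E B_{\lambda+\varepsilon}(x,y)+2\bar U_\varepsilon}{\lambda-\varepsilon}.
\end{equation}
For framed sources we may take $\varepsilon=0$.

The next proposition is our main tool. Its right side involves neither the graph nor the distance from $x$ to $y$.

\begin{proposition}\label{pr:conc}
In a general network, for all nodes $x,y$, all $\lambda,\varepsilon,r>0$ and all real $b$,
\[
\Pr\{B_{\lambda+\varepsilon}(x,y)\le b\}\cdot\Pr\{B_\lambda(x,y)>b+r\}\le e^{-\varepsilon r}.
\]
Consequently,
\begin{equation}\label{eq:tail}
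\Pr\{B_\lambda>m_{\lambda+\varepsilon}+r\}\le2e^{-\varepsilon r},\qquad \E B_\lambda\le m_{\lambda+\varepsilon}+\frac2\varepsilon,\qquad m_\lambda\le\E B_{\lambda+\varepsilon}+\frac2\varepsilon .
\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:conc}.\end{IEEEproof}

\begin{proposition}\label{pr:chain}
There is an absolute constant $C_0$ such that the following hold in a general network, for $\lambda>0$ and $0<\varepsilon\le1$.
\begin{enumerate}
\item[(a)] If $x_{i+1}$ is equal or adjacent to $y_i$ for $1\le i<k$, then $m_\lambda(x_1,y_k)\le\sum_{i=1}^k\big(m_{\lambda+\varepsilon}(x_i,y_i)+C_0/\varepsilon^2\big)$.
\item[(b)] If $x$ and $y$ are joined by a path of $k$ nodes, each with $\mu_u\ge\lambda+\varepsilon$, then $m_\lambda(x,y)\le C_0k/\varepsilon^2$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:chain}.\end{IEEEproof}

\begin{theorem}\label{th:add}
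There is an absolute constant $C$ with the following property. Consider a general network with framed sources. Let $1\le T'<T$ and $\varepsilon=1/T'-1/T$. Then for any nodes $x_0,\dots,x_k$ with $k\ge1$, almost surely,
\[
\frac{\bar\Delta_T(x_0,x_k)}{T}\le\sum_{i=1}^k\Big(\frac{\bar\Delta_{T'}(x_{i-1},x_i)}{T'}+\frac C{\varepsilon^2}\Big).
\]
\end{theorem}
\begin{IEEEproof}
Let $\lambda=1/T$. By \eqref{eq:age} and \eqref{eq:tail}, the left side is at most $m_{\lambda+\varepsilon/3}(x_0,x_k)+6/\varepsilon+4$. Apply Proposition~\ref{pr:chain}(a) with $\varepsilon/3$. For each segment, \eqref{eq:tail} and \eqref{eq:age} give $m_{\lambda+2\varepsilon/3}\le\bar\Delta_{T'}/T'+6/\varepsilon+4$.
\end{IEEEproof}

\subsection{Velocity of Information Spreading}
We now return to the Poisson network.

\begin{theorem}\label{th:vel}
Let $T_0$ be admissible. There is a deterministic function $v:(T_0,\infty)\to(0,1]$, with $Tv(T)$ nondecreasing, such that the following holds for almost every configuration of nodes. For every $x\in\cC$, every $T>T_0$ and every steady source at $x$ with period $T$, almost surely
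\begin{equation}\label{eq:vel}
\frac1{v(T+)}\le\liminf_{y\in\cC,\,|y|\to\infty}\frac{\bar\Delta_T(x,y)}{|y|}\le\limsup_{y\in\cC,\,|y|\to\infty}\frac{\bar\Delta_T(x,y)}{|y|}\le\frac1{v(T)},
\end{equation}
where $v(T+)$ is the right limit. In particular, $\bar\Delta_T(x,y)/|y|\to1/v(T)$ for all $T>T_0$ outside a deterministic countable set.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:vel}.\end{IEEEproof}

\begin{theorem}\label{th:dense}
In the dense regime, let $T=T(\rho)$ satisfy $\mu T\to\theta\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\theta>1$, then for large $\rho$ there is an admissible $T_0<T$, and
\[
\lim_{\rho\to\infty}v(T)=\lim_{\rho\to\infty}v(T+)=V(1-\alpha),
\]
where $\alpha$ is given by \eqref{eq:alpha} and $V$ by Proposition~\ref{pr:relay}.
\item[(b)] If $\theta<1$ and $\rho$ is large, then almost surely, for a steady source with period $T$ at any node $x$, we have $\bar\Delta_T(x,y)=\infty$ for all but finitely many $y$.
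\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:dense}.\end{IEEEproof}

\begin{remark}
In Theorem~\ref{th:dense}(a), $T$ is of order $\rho$, and the one-hop BAoI of a framed source is at least of order $T$. Adding one-hop ages, as suggested in \cite{WD}, therefore gives a velocity $O(1/\rho)$. The true velocity stays bounded away from zero, because an update advances as soon as \emph{any} node that holds it and has no older update succeeds.
\end{remark}

\begin{remark}
The number $1-\alpha$ is the probability that an arrival finds a $D/M/1$ queue of load $1/\theta$ empty. The corresponding root in \cite{WD} depends on the inter-arrival distribution. Theorem~\ref{th:dense} shows that over long distances the periodic value applies to every steady source.
\end{remark}

\begin{remark}
Suppose that nodes with empty queues stay silent. With the same draws, every backlogged node of $Z_t$ still succeeds. By monotonicity of \eqref{eq:rec}, the upper bound $1/v(T)$ in \eqref{eq:vel} holds for this protocol too.
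\end{remark}

\section{Numerical Results}\label{sec:num}
By Proposition~\ref{pr:relay}(c), a dense network retains at least the fraction $1-\alpha$ of the speed $V(1)$ of the relay model in which all nodes are ready. Solving \eqref{eq:alpha} gives the following values.
\begin{center}
\begin{tabular}{c|ccccc}
load $1/\theta$ & $1/4$ & $1/3$ & $1/2$ & $2/3$ & $4/5$\\\hline
$1-\alpha$ & $0.980$ & $0.940$ & $0.797$ & $0.583$ & $0.371$
\end{tabular}
\end{center}
At half load, queueing thus costs less than $21\%$ of the speed. Since $1-\alpha\sim2(\theta-1)$ as $\theta\downarrow1$, the limiting velocity is of the exact order of the spare capacity near full load.

\section{Conclusion}\label{sec:con}
For one source under FCFS flooding and saturated memoryless contention, we have shown that the velocity proposed in \cite{WD} has a rigorous counterpart, and we have identified it in dense networks. We have not excluded jumps of $v$ at finite density. At such frame lengths we obtain only the bounds \eqref{eq:vel}, whose gap vanishes in the dense limit. Like most first-passage speeds, $V$ has no known closed form. Exponential back-off and queues shared by several sources are not covered, since they lack the independence between slots or the monotonicity that we use.

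\appendix
We use the following three results.
\begin{itemize}
\item \emph{Bounded differences} \cite{McD}. If a function $f$ of independent variables changes by at most $c_i$ when the $i$th variable is changed, then $\Pr\{\pm(f-\E f)\ge r\}\le\exp(-2r^2/\sum c_i^2)$.
\item \emph{Subadditive ergodic theorem} \cite{King}. If $X_{m,n}\ge0$ is a stationary, ergodic, integrable and subadditive array, then $X_{0,n}/n\to\inf_n\E X_{0,n}/n$ almost surely.
\item \emph{Boivin's shape theorem} \cite{Boivin}. For stationary ergodic edge weights on $\Z^2$ with a finite moment of some order above $2$, the first-passage metric $\hat d$ has an asymptotic shape. We need only that $\sup_{z\ne0}\hat d(0,z)/|z|<\infty$ almost surely.
\end{itemize}

\subsection{Proof of Proposition \ref{pr:perc}}\label{ap:perc}
For $\rho>\rho_{\rm c}$, large rectangles of a fixed shape are crossed lengthwise with probability tending to one \cite[Ch.~10]{Penrose}. Four crossings give the required curve. For fixed $a$, all nodes of the square are $T_0$-stable with probability tending to one as $T_0\to\infty$. This proves the first claim.

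Call a site of $a\Z^2$ good if the event of Definition~\ref{def:adm}, centered there, occurs. Sets of sites at $\ell^\infty$ distance at least $5a$ are independent. By the Peierls argument, we can fix an absolute $\varepsilon_0$ such that the following event $F(R)$ has probability at least $1-Ce^{-cR/a}$: the annulus $R<|z|<2R$ contains a circuit of good sites around the origin that belongs to an infinite good cluster.

If two edges meet, their endpoints nearest to the meeting point are within distance $1$, so the edges are connected in the graph. The curves of adjacent good sites meet, because the regions they enclose overlap and neither contains the other. Moreover, an infinite stable path starting inside a good circuit enters the inner square of one of its sites and then crosses the curve of that site. This gives existence and uniqueness of $\cC$.

Let $R\ge10a$. On $F(R)$, the component $\cC$ meets $\D(0,3R)$, which gives the first bound. On $F(R)\cap F(10R)$, the nodes in the definition of $\xi(0)$ lie in $\D(0,4R)$ and are joined by stable nodes within $\D(0,30R)$. A set of diameter at most $1$ has at most one success per slot, so it holds at most $T_0$ stable nodes. Hence $\xi(0)\le CT_0R^2$ on this event, which gives the moment bound.\hfill$\blacksquare$

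\subsection{Proof of Proposition \ref{pr:relay}}\label{ap:relay}
Part (a) follows the classical method for growth models \cite{Rich,Deijfen}. Gates have diameter $1$, so a chain ending in a gate can be continued by any later chain starting there. Hence $\tau(z+z')$ is stochastically at most the sum of independent copies of $\tau(z)$ and $\tau(z')$. For $|z|\le1/2$, one ready success in $G(0)\cap G(z)$ suffices, so $\tau(z)$ is dominated by a fixed geometric variable. Also, a chain from $G(0)$ to $G(z)$ has at least $|z|$ points. By isotropy and subadditivity,
\[
1/V:=\lim_{L\to\infty}\E\tau(L\ee)/L=\inf_{L>0}\E\tau(L\ee)/L\in[1,\infty).
\]
Cut a segment into pieces of a large fixed length and apply the Chernoff bound. For each $\delta>0$, this gives constants $c,C>0$ with
\begin{equation}\label{eq:ld}
\Pr\{\tau(z)>(1+\delta)R/V\}\le Ce^{-cR}\qquad(|z|\le R).
\end{equation}
The same domination gives $\E(\tau(z)/|z|-1/V)^+\to0$. Since $\E\tau(z)/|z|\ge1/V$, part (a) follows.

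For (b), reverse time, so that the chain leads outward. Place $\lfloor2\delta L/V\rfloor$ fresh slots before the given ones and $\lfloor\delta L/V\rfloor$ after them. By \eqref{eq:ld}, with probability $1-o(1)$ the earlier slots contain chains from $G(0)$ to all gates $G(z)$ with $z\in\frac12\Z^2$ and $|z|\le\delta L+1$. These gates cover $\D(0,\delta L)$. The first point of the outward chain beyond radius $(1-\delta)L$ is within $\delta L/2$ of one of $O(1/\delta)$ fixed points $z_i$ of norm $(1-\delta)L$. By \eqref{eq:ld}, the later slots continue the chain from this point to $G(z_i)$ with probability $1-o(1)$. Then $\tau(z_i)\le(1-2\delta)L/V$, which has probability $o(1)$ by (a).

Clearly $V$ is nondecreasing in $q$. For $s\in(0,1)$, compare two ways of thinning the ready successes of a slot: keep all of them with probability $s$ and none otherwise, or keep each independently with probability $s$. A chain uses at most one point per slot. So, given everything except this thinning, the event $\{\tau(z)\le t\}$ is either already decided or occurs exactly when some point of a certain nonempty set is kept. Independent thinning makes it at least as likely. Replacing the thinning slot by slot gives $\E\tau_{sq}\le\E\tau_q/s$, where the subscript is the parameter of the model. Thus $sV(q)\le V(sq)\le V(q)$, which proves continuity and the lower bound in (c).

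Finally, the expected number of chains with $k$ points that start in $G(0)$ and lie in $t$ slots is at most $\binom tk(\pi\kappa q)^k\le(e\pi\kappa qt/k)^k$. Taking $k=\lceil|z|\rceil$ gives the upper bound in (c).\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{pr:ready}}\label{ap:ready}
The successes of a node in a cell meeting $D$ form a Bernoulli sequence, with $\mu_u|I_i|=(\theta_1+o(1))i$ uniformly in $i$. So its $i$th condition fails with probability at most $e^{-ci}$. The conditions with $i>\log^2\rho$ therefore hold for all these nodes outside a negligible event, and we drop them. The same bound, with Poisson convergence for each fixed number of conditions, shows that the remaining conditions hold with probability $q+o(1)$.

These conditions involve $O(\rho\log^2\rho)$ slots. At most one node of a cell succeeds in a slot, so changing one slot changes the number of ready nodes in the cell by at most $1$. By bounded differences, a deviation of $\rho^{7/10}$ has probability at most $2\exp(-c\rho^{2/5}/\log^2\rho)$. A union bound proves (a).

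Given the past and (a), the contenders of each later slot are an independent $p$-thinning of the nodes. On bounded sets, the ready contenders and the other contenders converge in law to independent Poisson processes of densities $q\gamma$ and $(1-q)\gamma$, with independent timers. Readiness matters only inside $S''$. In the limit, almost surely no distance equals $1$ or $\beta$, and no point lies on the boundary of $S$, $S'$ or $S''$. The chain event is thus a continuity set. This argument applies to every sequence of configurations and translations, so the convergence in (b) is uniform.\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{pr:conc}}\label{ap:conc}
Fix $K$ and take $t=0$. Let $\omega$ and $\omega'$ be two realizations of the sets $Z_{1-i}$, $1\le i\le K$. Let $J$ be the set of indices $i$ at which they differ, and put $\phi(k)=|J\cap[1,k]|$. We claim that
\begin{equation}\label{eq:edit}
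\phi(k)\le r+\varepsilon k\ \text{ for all }k\le K\quad\Longrightarrow\quad B^K_\lambda(\omega)\le B^K_{\lambda+\varepsilon}(\omega')+r .
\end{equation}
Let $h$ be the solution defining $B_\lambda^K(\omega)$, and put $\tilde h_{-k}=h_{-k}-\phi(k)$. Compare $\tilde h_{1-k}$ with the result of one step from $\tilde h_{-k}$ under $\omega'$ with input $-r-(\lambda+\varepsilon)k$.
\begin{itemize}
\item If $k\notin J$, then $\tilde h_{1-k}$ is the result of the same step with input $-\lambda k-\phi(k)$, which is at least as large.
\item If $k\in J$, then $\tilde h_{1-k}\ge\tilde h_{-k}+1$, which is at least the result of any step.
\end{itemize}
Also $\tilde h_{-K}\ge-r-(\lambda+\varepsilon)K$. By induction, $h_0(y)=\tilde h_0(y)\ge-r-B^K_{\lambda+\varepsilon}(\omega')$. This proves \eqref{eq:edit}.

Give index $i$ the weight $c_i=1/(r+\varepsilon i)$, so that $\sum_ic_i^2\le1/(\varepsilon r)$. If $\sum_{i\in J}c_i\le1$, the hypothesis of \eqref{eq:edit} holds. Hence the events $E=\{B^K_{\lambda+\varepsilon}\le b\}$ and $F=\{B^K_\lambda>b+r\}$ are more than $1$ apart in the weighted Hamming distance. We may assume $E\ne\emptyset$. Let $f$ be the distance to $E$. Both events depend on finitely many nodes, and bounded differences gives
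\[
\Pr(E)\Pr(F)\le\exp\big(-2\varepsilon r\big[(\E f)^2+((1-\E f)^+)^2\big]\big)\le e^{-\varepsilon r}.
\]
The event $E$ contains $\{B_{\lambda+\varepsilon}\le b\}$, and $F$ increases to $\{B_\lambda>b+r\}$ as $K\to\infty$. This proves the product bound.

Taking $b=m_{\lambda+\varepsilon}$ gives the tail bound in \eqref{eq:tail}. Taking $b+r<m_\lambda$ gives $\Pr\{B_{\lambda+\varepsilon}\le b\}\le2e^{-\varepsilon r}$. Integrating over $r$ gives the two bounds on the means. If $m_\lambda=\infty$, the last estimate shows that $B_{\lambda+\varepsilon}=\infty$ almost surely.\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{pr:chain}}\label{ap:chain}
Let $x'$ be equal or adjacent to $y$, and put $Y=\sup_{k\ge0}(B_\lambda(x,y;-k)-\varepsilon k)\ge0$. We first show that, for every node $y'$,
\begin{equation}\label{eq:two}
B_\lambda(x,y';0)\le Y+B_{\lambda+\varepsilon}(x',y';0).
\end{equation}
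Assume $Y<\infty$. The solution $h$ defining $B^K_\lambda(x,\cdot\,;0)$ satisfies $h_{-k}(y)\ge A'(-k):=-Y-(\lambda+\varepsilon)k$ for $0\le k\le K$. Let $h'$ have source $x'$, input $A'$ and initial state $h'_{-K}\equiv A'(-K)$. Then $h'\le h$ by induction on time. Away from $x'$ this is monotonicity. If $x'=y$, it holds at $x'$ because $h'\le A'\le h(y)$. If $x'\sim y$, it holds because the input $A'$ is at most the value of $h$ at a neighbor of $x'$. Letting $K\to\infty$ proves \eqref{eq:two}.

By \eqref{eq:tail},
\[
\Pr\{Y>m_{\lambda+\varepsilon}(x,y)+r\}\le\sum_{k\ge0}2e^{-\varepsilon(r+\varepsilon k)}\le4e^{-\varepsilon r}/\varepsilon^2.
\]
The last term of \eqref{eq:two} exceeds $m_{\lambda+2\varepsilon}(x',y')+r$ with probability at most $2e^{-\varepsilon r}$. For $r=3/\varepsilon^2$, these probabilities sum to less than $1/2$. Thus
\begin{equation}\label{eq:merge}
m_\lambda(x,y')\le m_{\lambda+2\varepsilon}(x,y)+m_{\lambda+2\varepsilon}(x',y')+6/\varepsilon^2 .
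\end{equation}

For (a), start with the $k$ segments at rate $\lambda+\varepsilon$. In round $j$, merge consecutive pairs by \eqref{eq:merge}, with $\varepsilon_j=\varepsilon/(4j^2)$ in place of $\varepsilon$. An unpaired segment is carried over by monotonicity in the rate. The rate drops by $\sum_j2\varepsilon_j<\varepsilon$ in total. Round $j$ has at most $2^{1-j}k$ mergers, so the total error is at most $96k\varepsilon^{-2}\sum_jj^42^{1-j}$.

For (b), consider a single node $u$. By \eqref{eq:rec}, $B_\lambda(u,u;t)-\lambda$ follows the Lindley recursion with increments $\lambda-\mathbf 1_{\{u\in Z_t\}}$. If $\mu_u>\lambda$, Hoeffding's lemma and the maximal inequality give $\Pr\{B_\lambda(u,u)>\lambda+b\}\le e^{-8(\mu_u-\lambda)b}$. Hence $m_{\lambda+\varepsilon/2}(u,u)\le2/\varepsilon$ along the path. Apply (a), with $\varepsilon/2$, to the segments $(u,u)$, and enlarge $C_0$.\hfill$\blacksquare$

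\subsection{Proof of Theorem \ref{th:vel}}\label{ap:vel}
We place a subadditive quantity between the backlogs at two nearby rates. The use of one metric for each level has an analogue in \cite{AS}. Fix rationals $0<\lambda'<\lambda''<1/T_0$, and define
\[
M(x,y)=\inf\sum_{i=1}^k\Big(m_{\lambda''}(x_{i-1},x_i)+\frac{C_0}{(\lambda''-\lambda')^2}\Big),
\]
where the infimum is over $k\ge1$ and nodes $x=x_0,\dots,x_k=y$. This function of the node configuration satisfies the triangle inequality. By Proposition~\ref{pr:chain}, for $x,y\in\cC$ and a deterministic $C'$,
\begin{equation}\label{eq:M}
m_{\lambda'}(x,y)\le M(x,y)\le m_{\lambda''}(x,y)+\frac{C_0}{(\lambda''-\lambda')^2}\le C'(d(x,y)+1).
\end{equation}
Proposition~\ref{pr:perc} and the subadditive ergodic theorem give, almost surely,
\begin{equation}\label{eq:chi}
\frac{M(0^*,(n\ee)^*)}n\to\chi(\lambda',\lambda''):=\inf_{n\ge1}\frac{\E M(0^*,(n\ee)^*)}n .
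\end{equation}
By isotropy, the same limit holds along a countable dense set of directions.

To pass to all directions, give the edge $\{z,z'\}$ of $\Z^2$ the weight $\xi(z)+\xi(z')$. Then $d(z^*,z'^*)\le\hat d(z,z')$ for all sites $z,z'$. By Boivin's theorem, for some constant $K$, a site $z_0$ satisfies $\hat d(z_0,\cdot)\le K|\cdot-z_0|$ with positive probability. By the ergodic theorem, for each $\delta>0$ such a site lies in $\D(y,\delta|y|)$ for all large $|y|$. Also $\xi(z)=o(|z|)$ on $\Z^2$, by the Borel--Cantelli lemma. Hence $d(y,z^*)\le4K\delta|y|+o(|y|)$ for $y\in\cC$ and all points $z\in\D(y,\delta|y|)$. The triangle inequality and \eqref{eq:M} now give $M(x,y)/|y|\to\chi(\lambda',\lambda'')$ as $|y|\to\infty$ in $\cC$, for every $x\in\cC$.

For $0<\lambda<1/T_0$, put $\sigma(\lambda)=\inf\{\chi(\lambda',\lambda''):\lambda<\lambda'<\lambda''<1/T_0\}$, over rational pairs. This function is finite, nondecreasing and right-continuous. By \eqref{eq:M}, almost surely, for all $\lambda<\tilde\lambda<1/T_0$,
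\begin{equation}\label{eq:sigma}
\limsup_y\frac{m_\lambda(x,y)}{|y|}\le\sigma(\lambda)\le\liminf_y\frac{m_{\tilde\lambda}(x,y)}{|y|}.
\end{equation}
The input travels at most one hop per slot, so $B_\lambda(x,y)\ge\lambda|x-y|$ and $\sigma(\lambda)\ge\lambda$.

Define $v(T)=1/(T\sigma(1/T))$ and let $\lambda=1/T$. By \eqref{eq:age}, \eqref{eq:tail} and \eqref{eq:sigma}, all limit points of $\bar\Delta_T(x,y)/|y|$ lie between $\sigma(\lambda-3\varepsilon)/(\lambda+\varepsilon)$ and $\sigma(\lambda+2\varepsilon)/(\lambda-\varepsilon)$. Letting $\varepsilon\downarrow0$ gives \eqref{eq:vel}. The monotone function $\sigma$ has at most countably many jumps.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:dense}}\label{ap:dense}
Write $\lambda=1/T$. Since $v(T)\le v(T+)$, part (a) follows from the first two arguments below.

\subsubsection{Lower bound on $v(T)$}
Fix $\theta_1\in(1,\theta)$, put $q=q_\infty(\theta_1)$, and fix $0<V_1<V(q)$. Let $\lambda_1=1/T_1=\mu/\theta_1$ and $1/T_0=(\lambda_1+\mu)/2$. For large $\rho$, all nodes of a regular set are $T_0$-stable and all its cells are occupied. So $T_0$ is admissible with $a=\beta$. The function $v$ does not depend on the choice of $T_0$, since it is left-continuous and is determined by \eqref{eq:vel} at its continuity points.

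Choose rationals $\lambda',\lambda''$ with $\lambda<\lambda'<\lambda''<\lambda_1$ and all gaps of order $1/\rho$. Set
\[
L=\lfloor\sqrt\rho\rfloor,\quad J=\lceil\rho^3\rceil,\quad R=JL,\quad W=\lceil L/V_1\rceil,\quad H=\lceil\rho^2\rceil,\quad x=0^*,\quad y=(R\ee)^*.
\]
Outside a negligible event, the disk $D=\D(0,2R)$ is regular and meets $\cC$. Then any two of its nodes are joined by $O(R)$ stable nodes. So all its nodes lie in $\cC$, and $x\in G(0)$, $y\in G(R\ee)$. We shall prove that, uniformly over such configurations,
\begin{equation}\label{eq:goal}
m_{\lambda''}(x,y)\le(1+o(1))\lambda_1R/V_1 .
\end{equation}
This suffices. Indeed, always $M(x,y)\le O(\rho^2)\sum_{i=0}^R\xi(i\ee)$. By Proposition~\ref{pr:perc} and the Cauchy--Schwarz inequality, the exceptional configurations contribute $o(1)$ to $\E M(x,y)$. Since $\rho^2=o(\lambda_1R)$, equations \eqref{eq:M}, \eqref{eq:chi} and \eqref{eq:goal} give $\sigma(\lambda)\le(1+o(1))\lambda_1/V_1$. Hence $\liminf v(T)\ge V_1\theta_1/\theta$. Letting $V_1\uparrow V(q)$ and then $\theta_1\uparrow\theta$ gives $\liminf v(T)\ge V(1-\alpha)$.

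\emph{Step 1: removing the distant past.} Proposition~\ref{pr:chain}(b) gives $m_{\lambda_1}(x,u)=O(\rho^{11/2})$ for all nodes $u\in D$. By \eqref{eq:tail}, with probability $1-o(1)$ we have $B_{\lambda''}(x,u;0)\le\rho^6$ for all of them.

Let $K=\lceil\rho^6/(\lambda_1-\lambda'')\rceil$ and $c=(\lambda_1-\lambda'')K$. Let $\hat h$ solve \eqref{eq:rec} on the nodes of $D$ alone, with the same sets $Z_t$, with $\hat h_0\equiv0$, and with input $\lfloor\lambda_1s\rfloor$. Consider any solution $h$ in the definition of $B_{\lambda''}$ that starts before time $0$. On the event above, $h_0+c\ge0$ on $D$. Also $\lambda''s+c\ge\lambda_1s$ for $s\le K$. So $h+c\ge\hat h$ on $D$ up to time $K$, and
\begin{equation}\label{eq:cut}
B_{\lambda''}(x,y;K)\le\lambda_1K-\hat h_K(y).
\end{equation}

\emph{Step 2: chains through one block.} Fix a small $\delta>0$. By Proposition~\ref{pr:relay}(a), choose a large integer $L_0$ such that $\Pr\{\tau(L_0\ee)\le W_0\}>1-\delta$, where $W_0=\lceil(1+\delta)L_0/V(q)\rceil$. With $b=W_0+1$, define blocks and deadlines by
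\[
S_j=[(j-1)L-b,\,jL+b]\times[-b,b],\qquad t(n,j)=\lceil nT_1\rceil+H+jW .
\]
Call a node \emph{$(n,j)$-ready} if it has at least $i$ successes in $(t(n-i,j),\,t(n,j-1)]$ for every $i\ge1$. Proposition~\ref{pr:ready} applies, with $k=\infty$ and $t_0=t(n,j-1)$.

We claim that, outside a negligible event, the slots $(t(n,j-1),t(n,j)]$ contain chains of $(n,j)$-ready nodes within $S_j$ from $G((j-1)L\ee)$ to every gate $G(z)$ with $z\in S_j\cap\frac12\Z^2$. These gates cover $S_j$.

Condition on a past for which Proposition~\ref{pr:ready} holds, and fix $z$. A \emph{short move} between adjacent points of $S_j\cap\frac12\Z^2$ waits for a ready success in the intersection of their gates with $S_j$. This set has area bounded below and at most one success per slot. So each slot completes the move with probability at least some $c_0>0$, independent of $\delta$ and $L_0$.

A \emph{long move} advances by $L_0\ee$ along the axis, between $(j-1)L\ee$ and $jL\ee$. It first looks for a chain between the two gates in $W_0$ slots. Such a chain stays in $S_j$, and it exists with probability at least $1-\delta$ for large $\rho$. If there is none, the move is completed by $2L_0$ short moves. Successive moves use fresh slots. The durations of long moves are therefore dominated by i.i.d.\ variables with exponential moments and mean $W_0+2\delta L_0/c_0$. This mean is less than $L_0/V_1$ for small $\delta$ and large $L_0$.

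We can reach $G(z)$ with at most $L/L_0$ long moves and $O(1)$ short moves. By the Chernoff bound, this takes more than $W$ slots with probability at most $e^{-c_1L}$, for some $c_1>0$. A union bound proves the claim, simultaneously for all $1\le n\le K$ and $1\le j\le J$.

\emph{Step 3: meeting the deadlines.} We use the following fact about an FCFS queue. Suppose that a node has received each update $i\le n$ by time $s_i\ge0$ and has at least $n-i+1$ successes in $(s_i,s]$ for each such $i$. Then it has broadcast update $n$ by time $s$. Otherwise, consider its last success up to time $s$ with an empty queue, or time $0$ if there is none. If $i-1$ updates had been broadcast by then, that time is at most $s_i$. All successes in $(s_i,s]$ are then used, a contradiction.

Since $\mu T_1=\theta_1>1$ and $\mu H$ is of order $\rho$, the Chernoff bound gives the following outside a negligible event. For all $1\le i\le n\le K$, node $x$ has at least $n-i+1$ successes in $(\lceil iT_1\rceil,t(n,0)]$, and $y$ has at least that many in $(t(i,J),t(n,J)+H]$. In particular, in the system $\hat h$, all nodes of $G(0)$ have update $n$ by time $t(n,0)$.

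We show by induction on $n$, and then on $j$, that all nodes of $S_j$ have update $n$ by time $t(n,j)$. By the hypothesis for earlier updates and the fact above, every $(n,j)$-ready node of $S_j$ has broadcast all updates before $n$ by time $t(n,j-1)$. At that time, all nodes of $G((j-1)L\ee)$ have update $n$. Along a chain from Step~2, each node has therefore broadcast update $n$ by the end of its slot in the chain. This completes the induction.

It follows that $y$ broadcasts each update $n\le K$ by time $t(n,J)+H$. Hence $\hat h_K(y)\ge\lambda_1(K-JW-2H-1)-1$ with probability $1-o(1)$. Together with \eqref{eq:cut}, this proves \eqref{eq:goal}.

\subsubsection{Upper bound on $v(T+)$}
We now take $T_1=\lfloor T\rfloor+1$ and $\lambda_1=1/T_1<\lambda$. Probabilities here include the randomness of the nodes. The counting is a block argument in the manner of \cite{GK}.

Fix a finite $k$ and $0<\delta<1/10$, and put $V_k=V(q_k(\theta))$. For a large constant $L$, put $W=\lfloor(1-5\delta)L/V_k\rfloor$ and $s=\lfloor\delta W\rfloor$.

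\emph{Step 1: good boxes.} A \emph{box} is a triple $(z,n,b)\in\delta L\Z^2\times\Z\times s\Z$. Put $t_0=nT_1+b$, and call $(t_0,t_0+W]$ its window. A node is ready for the box if it has at least $i$ successes in $(t_0-iT_1,t_0]$ for $1\le i\le k$. The box is \emph{good} if both of the following hold.
\begin{itemize}
\item No node of $\D(z,L)$ contends twice in the window.
\item The window contains no chain of ready nodes within $\D(z,L)$ from outside $\D(z,(1-\delta)L)$ to $\D(z,\delta L)$.
\end{itemize}
Goodness depends only on the nodes in $\D(z,2L)$ and their draws. So boxes whose centers are pairwise more than $4L$ apart are independent. The first condition fails with probability at most $\rho\pi L^2(Wp)^2$, which tends to zero. By Propositions~\ref{pr:ready} and~\ref{pr:relay}(b), the probability $\eta$ that a box is bad satisfies
\begin{equation}\label{eq:eta}
\lim_{L\to\infty}\limsup_{\rho\to\infty}\eta=0 .
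\end{equation}

Let $x=0^*$ generate update $n$ at time $nT_1$. Let $\ell(n,u)\ge1$ be the slot in which $u$ broadcasts it, minus $nT_1$. To a pair $(n,u)$ with finite $\ell(n,u)$, attach the box $(z,n,b)$ in which $z$ is the grid point nearest to $u$ and $b$ is the least multiple of $s$ with $b\ge\ell(n,u)-W$. We claim that if this box is good, $n>k$, and $x\notin\D(z,L)$, then
\begin{equation}\label{eq:drop}
\ell(n',u')\le b<\ell(n,u)-(W-s)\quad\text{for some node }u'\in\D(z,L)\text{ and some }n'\in[n-k,n].
\end{equation}
Suppose not. Trace update $n$ back from $u$, always to a neighbor that delivered the first copy, until the path leaves $\D(z,(1-\delta)L)$. All nodes of this path lie in $\D(z,L)$ and broadcast update $n$ in the window. They contend only once in it, so they broadcast update $n-1$ by time $t_0$. By assumption, they broadcast update $n-i$ after time $t_0-iT_1$, for $1\le i\le k$. They are thus ready, and they form a forbidden chain. This proves \eqref{eq:drop}.

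\emph{Step 2: exploring backward.} For large $R$, put
\[
y=(R\ee)^*,\qquad\Lambda=\frac{(1-4\delta)(W-s)}{(1+\delta)L}\,R\le\frac R{V_k},\qquad n_0=\lceil k(\Lambda+2)\rceil .
\]
With probability tending to one as $R\to\infty$, we have $|x|\le\delta R/2$ and $|y-R\ee|\le\delta R$. Suppose in addition that $\ell(n_0,y)\le\Lambda$.

Start from the pair $(n_0,y)$. If the current box is good, move to a pair given by \eqref{eq:drop}. If it is bad, keep $n$ and move to a neighbor that delivered the first copy of update $n$. Stop on entering $\D(0,\delta R)$. Every step lowers $\ell$ by at least $1$. So there are at most $\Lambda$ steps, and $n>k$ throughout.

There are at most $\Lambda/(W-s)\le R/L$ good steps. Each has length at most $(1+\delta)L$, so their total length is at most $(1-4\delta)R$. All radii between $\delta R$ and $(1-\delta)R$ must be crossed. The bad steps, which have length at most $1$, thus cover a set of radii of measure at least $2\delta R$. They therefore start in at least $\delta R/L$ of the annuli $iL\le|z|<(i+1)L$. Taking a suitable residue class of $i$ modulo $6$, we find $j=\lceil\delta R/(6L)\rceil$ bad boxes whose centers are pairwise more than $4L$ apart.

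\emph{Step 3: counting.} List these boxes in the order visited, using the coordinates $(z/(\delta L),n,b/s)\in\Z^4$. Along the exploration, the position travels at most $R+\Lambda$, the index $n$ decreases by at most $kR/L$, and $b$ decreases within $[-W,\Lambda]$. Measured from the grid point nearest to $(R\ee,n_0,0)$, the list therefore has total $\ell^1$ variation at most $C_1j$, where $C_1$ does not depend on $L$, $\rho$ or $R$. There are at most $C_2^j$ such lists, with $C_2$ depending only on $C_1$. Hence
\[
\Pr\{\ell(n_0,y)\le\Lambda\}\le(C_2\eta)^j+o(1)\qquad(R\to\infty).
\]
By \eqref{eq:eta}, we can fix an arbitrarily large $L$ such that $C_2\eta\le1/2$ for all large $\rho$. The probability then tends to zero as $R\to\infty$.

If $\ell(n_0,y)>\Lambda$, then $h_t(y)\le n_0-1$ at $t=n_0T_1+\lfloor\Lambda\rfloor$. By \eqref{eq:comp} with $c=\lambda_1t-1$, this implies $B_{\lambda_1}(x,y;t)\ge\lambda_1\lfloor\Lambda\rfloor$. Since $m_{\lambda_1}$ is the median given the nodes,
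\[
\Pr\{m_{\lambda_1}(x,y)<\lambda_1\lfloor\Lambda\rfloor\}\le2\Pr\{\ell(n_0,y)\le\Lambda\}\to0 .
\]
Now \eqref{eq:sigma} gives $\sigma(\lambda-)\ge\sigma(\lambda_1)\ge\lambda_1\Lambda/R=\lambda_1(1-O(\delta))/V_k$. As $\lambda_1/\lambda\to1$, we obtain $\limsup v(T+)\le(1+O(\delta))V_k$. Let $\delta\downarrow0$ and $k\to\infty$. By \eqref{eq:alpha} and the continuity of $V$, we have $\limsup v(T+)\le V(1-\alpha)$.

\subsubsection{The overloaded case}
Let $\theta<1$. For large $\rho$, nodes with $\mu_u\ge\lambda$ occur only in irregular unit squares. Irregularity has a bounded range of dependence and vanishing probability, so by the Peierls argument these nodes form only finite components. Let $S$ consist of $x$ and the nodes joined to it by a path whose nodes other than $x$ all have $\mu_u\ge\lambda$. Then $S$ and its outer boundary $\partial S$ are finite, and $\mu_u<\lambda$ on $\partial S$.

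For $y\notin S$, we have $h_t(y)\le\max_{u\in\partial S}h_t(u)$, with an empty maximum read as $0$. By the law of large numbers, this is at most $(\lambda-2\varepsilon)t$ for some $\varepsilon>0$ and all large $t$. Since $A(t)\ge(\lambda-\varepsilon)t-U_\varepsilon(t)$, we get $(\lambda+\varepsilon)\Delta_t\ge\varepsilon t-2U_\varepsilon(t)$. The time averages of $\Delta_t$ therefore diverge.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{KYG} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \textit{Proc. IEEE INFOCOM}, 2012.
\bibitem{WD} M. Wang and Y. Dong, ``Broadcast age of information in CSMA/CA based wireless networks,'' arXiv:1904.03477, 2019.
\bibitem{BBM} F. Baccelli, B. B{\l}aszczyszyn, and M.-O. Haji Mirsadeghi, ``Optimal paths on the space-time SINR random graph,'' \textit{Adv. Appl. Probab.}, vol. 43, 2011.
\bibitem{GH} R. K. Ganti and M. Haenggi, ``Dynamic connectivity and path formation time in Poisson networks,'' \textit{Wireless Netw.}, vol. 20, 2014.
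\bibitem{IV} S. K. Iyer and R. Vaze, ``Achieving non-zero information velocity in wireless networks,'' arXiv:1501.00381, 2015.
\bibitem{MM} T. J. Maranzatto and M. Michelen, ``Age of gossip from connective properties via first passage percolation,'' arXiv:2409.12710, 2024.
\bibitem{GW} P. W. Glynn and W. Whitt, ``Departures from many queues in series,'' \textit{Ann. Appl. Probab.}, vol. 1, 1991.
\bibitem{BBoM} F. Baccelli, A. Borovkov, and J. Mairesse, ``Asymptotic results on infinite tandem queueing networks,'' \textit{Probab. Theory Related Fields}, vol. 118, 2000.
\bibitem{GZ} G. Garnier and B. Ziliotto, ``Percolation games,'' \textit{Math. Oper. Res.}, vol. 48, 2023.
\bibitem{Sinha} A. Sinha, G. Paschos, C. Li, and E. Modiano, ``Throughput-optimal multihop broadcast on directed acyclic wireless networks,'' \textit{IEEE/ACM Trans. Netw.}, vol. 25, 2017.
\bibitem{GS} A. Gopalan and A. Stolyar, ``Data flow dissemination in a network,'' arXiv:2110.09648, 2021.
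\bibitem{RM} C. Rao and E. Modiano, ``Age of broadcast and collection in spatially distributed wireless networks,'' arXiv:2212.05094, 2022.
\bibitem{Bianchi} G. Bianchi, ``Performance analysis of the IEEE 802.11 distributed coordination function,'' \textit{IEEE J. Sel. Areas Commun.}, vol. 18, 2000.
\bibitem{BF} F. Baccelli and S. Foss, ``On the saturation rule for the stability of queues,'' \textit{J. Appl. Probab.}, vol. 32, 1995.
\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \textit{Surveys in Combinatorics}, Cambridge Univ. Press, 1989.
\bibitem{King} J. F. C. Kingman, ``The ergodic theory of subadditive stochastic processes,'' \textit{J. Roy. Statist. Soc. B}, vol. 30, 1968.
\bibitem{Boivin} D. Boivin, ``First passage percolation: The stationary case,'' \textit{Probab. Theory Related Fields}, vol. 86, 1990.
\bibitem{Penrose} M. Penrose, \textit{Random Geometric Graphs}. Oxford Univ. Press, 2003.
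\bibitem{Rich} D. Richardson, ``Random growth in a tessellation,'' \textit{Proc. Cambridge Philos. Soc.}, vol. 74, 1973.
\bibitem{Deijfen} M. Deijfen, ``Asymptotic shape in a continuum growth model,'' \textit{Adv. Appl. Probab.}, vol. 35, 2003.
\bibitem{AS} S. N. Armstrong and P. E. Souganidis, ``Stochastic homogenization of level-set convex Hamilton--Jacobi equations,'' \textit{Int. Math. Res. Not.}, 2013.
\bibitem{GK} G. Grimmett and H. Kesten, ``First-passage percolation, network flows and electrical resistances,'' \textit{Z. Wahrsch. Verw. Gebiete}, vol. 66, 1984.
\end{thebibliography}
\end{document}
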